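# Deriving concave-likelihood cascade models from noisy threshold neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cascade point-process models are easy to fit when their nonlinearity is convex and log-concave. This condition was introduced for computational reasons; we derive it from the dynamics of threshold neurons. Our main result concerns a diffusion model with any number of nonlinear channels, a stable resting state, weak nondegenerate noise, and a unique, nondegenerate most likely path to a hard threshold. After a recovery period, its conditional intensity is the exponential of a linearly filtered input, with a relative error that vanishes uniformly over all inputs that are small compared with the noise amplitude. The filter is explicit, and the range of inputs is sharp. The result extends to recurrent networks and bounds the bias of the maximum likelihood estimator without any symmetry of the stimulus. We then give exact results for one-dimensional cells at any noise level. The steady escape rate of an integrate-and-fire cell with a convex current–voltage relation and a lower voltage bound is convex and log-concave. So is the best cascade nonlinearity, at each time since the last spike, for a leaky cell stimulated with white noise.

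## 1. Introduction

Two kinds of model are used to describe how a neuron turns its input into spikes. Biophysical models follow the voltage and the channel variables until the voltage reaches a threshold. Statistical models of cascade type, or generalized linear models (GLMs), pass the input through a linear filter and then a nonlinearity $f$ to obtain a firing rate. The first kind can be interpreted; the second can be fit.

Paninski (2004) explained the latter fact: the log-likelihood is concave whenever $f$ is convex and log-concave. He also showed that this condition leaves room for only one filter, and that a wrong choice of $f$ can bias the maximum likelihood estimator (MLE) when the stimulus is not elliptically symmetric. He proposed his integrate-and-fire version of the model (the IF–GLM) as an approximation to noisy threshold dynamics. But why should a cell with many nonlinear channels have one filter? And why should its nonlinearity belong to the class that happens to make estimation easy?

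There is a good deal of evidence that it does. Escape-rate and cascade approximations to integrate-and-fire cells have been derived heuristically and tested numerically (Plesser and Gerstner 2000, Mensi *et al* 2011, Ostojic and Brunel 2011, Schwalger 2021), and exponential rates describe cortical cells well (Jolivet *et al* 2006). In physics, formal asymptotics predict that weak forcing changes the logarithm of an escape rate linearly (Smelyanskiy *et al* 1997, 1999). The rigorous work we know of treats unforced diffusions (Day 1987, Freidlin and Wentzell 2012), periodic forcing in one dimension (Berglund and Gentz 2014), or Gaussian processes (Cuzick 1981). For the leaky cell, Paninski *et al* (2004) proved that the likelihood as a whole is log-concave.

Here we prove that a weakly noisy, nonlinear, multidimensional threshold neuron is asymptotically an exponential GLM, under the assumptions of section 3. The input may have any time course, provided that it is small compared with the noise. We control the conditional intensity itself, in ratio and uniformly in time, and this lets us treat feedback, networks and the MLE. We then show that for one-dimensional cells, several forms of Paninski's condition hold exactly at every noise level.

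## 2. The model and its conditional intensity

The state $X\in\mathbb R^n$ collects voltages and gating variables. Between spikes it follows

$$dX=[b(X)+G(X)u(t)]\,dt+\sqrt\varepsilon\,\sigma(X)\,dW. \tag{1}$$

The input $u(t)$ is a vector, and the matrix $G$ allows its components to act as currents or as conductances. The functions $b,G,\sigma$ are smooth, and $a=\sigma\sigma^T$ is uniformly positive definite. Inputs are bounded and piecewise smooth; we never use a bound on their derivatives.

The cell spikes when $X$ leaves a bounded smooth domain $D$, and is then reset to $x_r\in D$. For a voltage threshold $\theta$, one takes the half-space $\{V<\theta\}$ and closes it off with a distant surface.

Put the last spike at time $0$. Let $p(t,y)$ be the density of $X_t$ on the event that no further spike has occurred. It solves the Fokker–Planck equation with $p=0$ on $\partial D$. The survival probability and the conditional intensity are

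$$S(t)=\int_D p(t,y)\,dy,\qquad h(t)=-\frac{S'(t)}{S(t)}=\frac{\varepsilon}{2S(t)}\int_{\partial D}(\hat n\cdot a\hat n)\,|\partial_{\hat n}p|, \tag{2}$$

where $\hat n$ is the outward normal. Restarting this construction at each spike gives the log-likelihood of a spike train $\{t_i\}$,

$$\sum_i\log h(t_i)-\int h(t)\,dt. \tag{3}$$

In general $h(t)$ depends in a complicated way on the whole input since the last spike. A cascade model replaces it by a function of one linear projection of the input.

## 3. The weak-noise limit

Our first assumption says that the cell is silent without noise.

**(A1)** *The origin lies in $D$, $b(0)=0$, and all eigenvalues of $Db(0)$ have negative real part. Every orbit of $\dot x=b(x)$ starting in $\bar D$ converges to $0$, and the orbit of $x_r$ stays in $D$.*

The cost of reaching a state $y$ by noise alone is the quasipotential

$$U(y)=\inf\ \tfrac12\int(\dot x-b(x))\cdot a(x)^{-1}(\dot x-b(x))\,dt,$$

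where the infimum is over paths from $0$ to $y$ of any duration. We recall its standard properties (Day and Darden 1985, Freidlin and Wentzell 2012). It is locally Lipschitz and positive away from $0$. It is smooth near $0$, with a positive definite Hessian there. Finally,

$$H(y,\nabla U):=b\cdot\nabla U+\tfrac12\nabla U\cdot a\nabla U\le0\quad\text{almost everywhere},$$

with equality on any open set where $U$ is smooth.

The second assumption says that there is one cheapest way to fire.

**(A2)** *The minimum $U_*$ of $U$ on $\partial D$ is attained at a single point $y_*$, and is nondegenerate. There is a minimizing path from $0$ (at time $-\infty$) to $y_*$, and $U$ is smooth in a neighborhood of its closure.*

Nothing is assumed about the smoothness of $U$ elsewhere, and $b$ need not be a gradient.

The minimizing path solves $\dot x=b+a\nabla U$. Run backward from the spike, it is therefore $\varphi_s(y_*)$, $s\ge0$, where $\varphi$ is the flow of

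$$\tilde b=-b-a\nabla U.$$

Define the filter

$$k(s)=(G^T\nabla U)(\varphi_s(y_*)),\qquad (k*u)(t)=\int_0^\infty k(s)\cdot u(t-s)\,ds. \tag{4}$$

This is the 'logarithmic susceptibility' of Smelyanskiy *et al* (1997). See Paninski (2006) for most likely paths in the leaky cell.

**Theorem 1.** *Assume (A1) and (A2). There are constants $c,C,\nu_0>0$, depending only on the neuron, with the following property. Let $\varepsilon\le c$ and $\nu=\nu_0\varepsilon^{-1/2}e^{-U_*/\varepsilon}$. For every input with $\sup|u|\le\eta\le c\sqrt\varepsilon$,*

$$\Big|\log h(t)-\log\nu-\frac{(k*u)(t)}{\varepsilon}\Big|\le C\Big(\frac{\eta^2}{\varepsilon}+\varepsilon^{1/3}\Big)\qquad\text{for all }t\ge\varepsilon^{-2}. \tag{5}$$

*Moreover, $\int_0^{\varepsilon^{-2}}h(t)\,dt\le e^{-c/\varepsilon}$.*

In other words, the cell has one filter and an exponential nonlinearity. The recovery period $\varepsilon^{-2}$ is negligible compared with a typical inter-spike interval. Note that (5) reaches far beyond linear response. Inputs of size $\varepsilon$ already change the rate by a constant factor, and the error tends to zero for all $\eta=o(\sqrt\varepsilon)$, a range in which the rate is modulated by unbounded factors.

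## 4. Examples

- **One dimension.** Take $b=F$ and $G=\sigma=1$, with the threshold $\theta$ the cheaper end of $D$. Then $U=-2\int_0^vF$ and $\tilde b=F$. Hence $k(s)=2|\dot v(s)|$, where $v(s)$ is the noiseless decay from threshold to rest. When $F$ is nonlinear, this differs from the impulse response at rest.

- **Linear subthreshold dynamics.** Take $b=Jx$, with $G$ and $a$ constant and a threshold $x_1=\theta$. Let $J\Sigma+\Sigma J^T+a=0$. Then $U=\frac12x\cdot\Sigma^{-1}x$ and $k(s)=(\theta/\Sigma_{11})G^Te^{J^Ts}e_1$. Thus $k*u$ is proportional to the noiseless voltage, as in the IF–GLM.

- **Any set of channels, with a low threshold.** Near a stable rest, $U$ is smooth and strictly convex. So (A1) and (A2) hold for every smooth model with nondegenerate noise when the voltage threshold and the reset are close enough to rest, and $D$ is closed off inside the basin of attraction.

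The range of inputs in theorem 1 cannot be enlarged. For $F(v)=-v$ and a constant input $u$, the classical Kramers formula gives the steady rate

$$(\pi\varepsilon)^{-1/2}(\theta-u)\,e^{-(\theta-u)^2/\varepsilon}\,(1+o(1)).$$

The second difference of its logarithm at $u=0,\pm\alpha\sqrt\varepsilon$ tends to $-2\alpha^2$. For an exponential GLM with any filter, this second difference is zero.

## 5. Proof of theorem 1

The idea is to divide $p$ by an explicit function that absorbs the effect of the input. The quotient is an average over paths running backward from threshold to rest, and such paths are typical rather than rare. A reversal of this kind was used for unforced stationary densities by Day (1987).

Constants below depend only on the neuron. Put

$$\delta=\varepsilon+\eta^2/\varepsilon,\qquad\rho=\varepsilon^{1/3}.$$

We may take $\delta$ as small as we like. Note that $\eta\le\delta$ and $\eta=o(\rho)$.

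In the variables $(t/\varepsilon,y/\varepsilon)$ our equations are uniformly parabolic with bounded coefficients. We use three standard consequences (Aronson 1968, Lieberman 1996).

- **(P1)** $p(t,y)\le C\varepsilon^{-n}S(t-\varepsilon)$.
- **(P2)** Suppose that $\partial_tw=\frac\varepsilon2a:\nabla^2w+\beta\cdot\nabla w+rw+g$ in the part of $D$ within a cylinder of radius and duration $\varepsilon$, with $|\beta|,\varepsilon|r|\le C$ and $w=0$ on $\partial D$. Then $\varepsilon|\nabla w|\le C\sup(|w|+\varepsilon|g|)$ at the center, at the final time.
- **(P3)** On a fixed closed ball $B\subset D$, $\inf_Bp(t,\cdot)\ge e^{-C/\varepsilon}\sup_Bp(t-1,\cdot)$ for $t\ge2$. This is Harnack's inequality applied $O(1/\varepsilon)$ times.

We also need one identity. If $p=e^{-\Phi/\varepsilon}z$, direct differentiation gives

$$\partial_tz=\tfrac\varepsilon2a:\nabla^2z+\beta\cdot\nabla z+rz, \tag{6}$$

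where

$$\beta=-b-Gu-a\nabla\Phi+\varepsilon\operatorname{div}a,$$

$$r=\frac{\partial_t\Phi+H(y,\nabla\Phi)+Gu\cdot\nabla\Phi}{\varepsilon}-\tfrac12a:\nabla^2\Phi-\operatorname{div}a\cdot\nabla\Phi-\operatorname{div}(b+Gu)+\tfrac\varepsilon2\partial_i\partial_ja_{ij}.$$

### 5.1. A crude bound

**Lemma.** *For each $\gamma\in(0,U_*/2)$ there are $t_2,c>0$ such that, for small $\varepsilon$ and all $t\ge t_2$,*

$$p(t,y)\le S(t)\,e^{-(U(y)-\gamma)/\varepsilon},\qquad h(t)\le e^{-c/\varepsilon},\qquad\int_0^{t_2}h\le e^{-c/\varepsilon}. \tag{7}$$

**Proof.** Let $\Gamma(y)=\int_0^\infty|x_s|^2ds$, where $x_s$ is the noiseless orbit from $y$. By (A1), $\Gamma$ is smooth near $\bar D$, with $b\cdot\nabla\Gamma=-|y|^2$ and $|\nabla\Gamma|\le C|y|$. So $H(y,\lambda\nabla\Gamma)\le-\lambda|y|^2/2$ for small $\lambda>0$.

Choose a ball $B_1\subset D$ about $0$ on which $U\le\gamma/8$. Take $\alpha$ small and mollify $(1-\alpha)U+\alpha\lambda\Gamma$ on a fine enough scale. Since $H$ is convex in its second argument, this gives a smooth function $U_1$ with $|U_1-U|\le\gamma/8$ and $H(y,\nabla U_1)\le-2c_1<0$ on $\bar D\setminus B_1$.

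With $\Phi=U_1$ in (6), we have $r\le-c_1/\varepsilon$ outside $B_1$. Choose $t_1\ge1$ with $c_1t_1\ge\max U_1$. The maximum principle gives

$$z(t,y)\le\sup_{[t-t_1,t]\times B_1}z+e^{-c_1t_1/\varepsilon}\sup_Dz(t-t_1,\cdot).$$

Bounding both terms by (P1), we obtain

$$p(t,y)\le S(t-t_1-\varepsilon)\,e^{-(U(y)-\gamma/2)/\varepsilon}.$$

Set $t_2=t_1+1$. By (P2) at the boundary, $-S'(t)\le e^{-U_*/2\varepsilon}S(t-t_2)$ for $t\ge t_2$.

The noiseless orbit of $x_r$ keeps a positive distance from $\partial D$. Gronwall's inequality and the exponential martingale inequality therefore give $1-S(t_2)\le e^{-c/\varepsilon}$.

As long as $S(t)\ge S(t-t_2)/2$, we have $h(t)\le2e^{-U_*/2\varepsilon}$. The integral of $h$ over the preceding $t_2$ time units is then exponentially small. By continuity, the inequality $S(t)\ge S(t-t_2)/2$ can never fail, and (7) follows. □

The lemma already proves the last assertion of the theorem. We will use it with one small fixed $\gamma$, chosen after the geometric constants below.

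### 5.2. Absorbing the input

Where $U$ is smooth,

$$\tilde b\cdot\nabla U=-\tfrac12\nabla U\cdot a\nabla U. \tag{8}$$

Expanding (8) at $0$ shows that $\varphi$ is a strict contraction near $0$, in the norm defined by $\nabla^2U(0)$. Fix a closed ball $B$ about $0$ in this norm such that contraction holds on $2B\subset D$.

Along the minimizing path, $\nabla U$ solves a homogeneous linear differential equation (differentiate $H=0$). It cannot vanish identically, since $U_*>0$, so it never vanishes. By (8), $U(\varphi_s(y_*))<U_*$ for $s>0$, and hence this orbit lies in $D$. At $y_*$ we get

$$\nabla U=q\hat n\ \text{ with }q>0,\qquad\mu:=-\tilde b\cdot\hat n=\tfrac12q\,\hat n\cdot a\hat n>0. \tag{9}$$

The basin of $0$ under $\varphi$, within the region where $U$ is smooth, is open and contains $y_*$. So we may fix $r_1>0$ and an open set $\Omega$, with compact closure in this basin, that contains $2B$ and all forward orbits from

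$$K=B\cup\{|y-y_*|\le2r_1\}.$$

On $\Omega$, the map $\varphi_s$ and all its spatial derivatives decay exponentially in $s$.

Let $\chi=-\frac12a:\nabla^2U-\operatorname{div}a\cdot\nabla U-\operatorname{div}b$, and define

$$\Psi(t,y)=\int_0^\infty u(t-s)\cdot(G^T\nabla U)(\varphi_s(y))\,ds,\qquad A(y)=\int_0^\infty[\chi(\varphi_s(y))-\chi(0)]\,ds.$$

These functions vanish at $y=0$ and solve

$$\partial_t\Psi=\tilde b\cdot\nabla\Psi+Gu\cdot\nabla U,\qquad\tilde b\cdot\nabla A+\chi=\chi(0).$$

We also have $\|\Psi(t,\cdot)\|_{C^3(\Omega)}\le C\eta$ and $\Psi(t,y_*)=(k*u)(t)$.

Now take $\Phi=U-\Psi-\varepsilon A$ in (6). The equation $H=0$ and the two transport equations cancel the leading terms. What remains, with errors measured in $C^1(\Omega)$, is

$$\beta=\tilde b+O(\eta+\varepsilon),\qquad r=\chi(0)+O\big((\eta+\varepsilon)^2/\varepsilon\big)=\chi(0)+O(\delta).$$

Set $R(t)=\int_0^tr(s,0)\,ds$, and from now on define $z$ by

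$$p=e^{R(t)-\Phi/\varepsilon}z.$$

Then $z$ solves (6) in $\Omega\cap D$ with the potential $r_0(t,y)=r(t,y)-r(t,0)$, which satisfies

$$|r_0(t,y)|\le C\delta|y|. \tag{10}$$

### 5.3. The reversed diffusion

Let $L=C_1\log(1/\varepsilon)$, with $C_1$ large. Given $t$ and $y\in K\cap D$, let

$$dY_s=\beta(t-s,Y_s)\,ds+\sqrt\varepsilon\,\sigma(Y_s)\,dW_s,\qquad Y_0=y.$$

We stop $Y$ when it hits $\partial D$ or when $|Y_s-\varphi_s(y)|$ reaches a small constant $x_0$. Choose $x_0$ so that the stopped process stays in $\Omega$, stays in $2B$ if $y\in B$, and lies in $B/2$ if it is still running at a time $s\ge L-1$.

Up to stopping,

$$P\Big(\sup_{s\le2L}|Y_s-\varphi_s(y)|\ge x\Big)\le CL\,e^{-cx^2/\varepsilon},\qquad\rho\le x\le x_0. \tag{11}$$

To see this, use Gronwall's inequality for the bounded time before $\varphi_s(y)$ enters $B$, and contraction afterward. The deviation is then at most a constant times the sum of $\eta+\varepsilon$ and the largest oscillation of the martingale part over a unit time interval. The exponential martingale inequality gives (11).

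Write $M(t)=\sup_Bz(t,\cdot)$ and $m(t)=\inf_Bz(t,\cdot)$. By (7), with $\gamma$ small, at least half of the mass $S(t)$ lies in $B$ once $t\ge t_2$. Also $Se^{-R}$ changes by a factor of at most $\varepsilon^{-C}$ in time $2L$, and $|\Phi-U|\le C(\eta+\varepsilon)$. So (7) yields

$$z(s,y)\le e^{2\gamma/\varepsilon}M(t)\qquad(y\in\Omega\cap D,\ \ s,t\ge t_2,\ \ |s-t|\le2L). \tag{12}$$

For $L-1\le\ell\le2L$, let $\mathcal T$ be the event that, up to time $\ell$, $Y$ stays within $\rho$ of $\varphi_s(y)$ and does not hit $\partial D$. We claim that, when $t-\ell\ge t_2$,

$$z(t,y)=E[z(t-\ell,Y_\ell);\mathcal T]+O(\delta)M(t-\ell). \tag{13}$$

Apply the Feynman–Kac formula to the stopped process. Its weight $\exp\int r_0$ is always at most $\varepsilon^{-C}$. There are four kinds of path.

- Paths that hit $\partial D$ contribute zero.
- Paths stopped at deviation $x_0$ contribute $O(\varepsilon)M(t-\ell)$, by (11) and (12), provided that $\gamma<cx_0^2/4$.
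- Other paths outside $\mathcal T$ end in $B$. They contribute $O(\varepsilon)M(t-\ell)$, by (11) with $x=\rho$.
- On $\mathcal T$, (10) gives $\int|r_0|\le C\delta(1+L\rho)\le C\delta$, so the weight is $1+O(\delta)$.

This proves (13). Keeping only the paths in $\mathcal T$, for $y\in B$, also gives

$$m(t)\ge(1-C\delta)\,m(t-\ell). \tag{14}$$

### 5.4. The quotient becomes flat near rest

Let $t\ge t_2+2L$. By (13), $M(s)\le2M(t-2L)$ for $t-L-1\le s\le t-L$. By (P2), $|\nabla z(t-L,\cdot)|\le C\varepsilon^{-1}M(t-2L)$ on $B/2$.

Run $Y$ and $Y'$ from two points of $B$ with the same Brownian motion. On $2B$ the drift is contracting, and the noise coefficient has Lipschitz constant $O(\sqrt\varepsilon)$. Itô's formula gives

$$E[\,|Y_L-Y'_L|^2;\mathcal T\cap\mathcal T']\le Ce^{-cL}\le\varepsilon^4$$

for large $C_1$. Using (13) with $\ell=L$, we find

$$M(t)-m(t)\le C\delta\,M(t-2L). \tag{15}$$

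Call $t$ *good* if $M(t)\ge M(t-2L)/2$. At a good time, (15) gives

$$m(t)\ge(1-C\delta)M(t). \tag{16}$$

Then $t+2L$ is good as well, by (14). At a time that is not good, (14) shows that $M/m$ is at most $2/3$ of its value $2L$ earlier.

By (P1), (P3) and (7), $M/m\le e^{C/\varepsilon}$ at all times after $t_2+1$. Hence every progression with step $2L$ starting after $t_2+1$ reaches a good time within $C/\varepsilon$ steps. So (16) holds for all $t\ge\varepsilon^{-2}/2$.

Now fix $t\ge\varepsilon^{-2}$ and put $\bar z=M(t-L)$. By (13) and (16),

$$z(s,y)=\bar z\,[P(\mathcal T)+O(\delta)],\qquad s\in[t-1,t],\ \ y\in K\cap D. \tag{17}$$

In particular, $z=\bar z(1+O(\delta))$ on $B$, and $z\le2\bar z$ near $y_*$.

### 5.5. The boundary layer

Let $d(y)$ be the distance to $\partial D$, and suppose that $|y-y_*|\le2\rho$. By (9), $d(\varphi_s(y_*))\ge c\min(s,1)$, and by stability $|\varphi_s(y)-\varphi_s(y_*)|\le C\rho$. So there is a constant $C_2$ such that a path with deviation at most $\rho$ stays within $O(\rho)$ of $y_*$ until time $C_2\rho$, and has $d(Y_s)\ge\rho$ from then on.

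Within $O(\rho)$ of $y_*$, (9) shows that the generator of $Y$ maps $e^{-\kappa d/\varepsilon}$ to

$$\frac\kappa\varepsilon\,e^{-\kappa d/\varepsilon}\Big[\tfrac12(\kappa-q)\,\hat n\cdot a\hat n+O(\rho)\Big]. \tag{18}$$

Taking $\kappa=q\pm C\rho$ gives a submartingale and a supermartingale. Stop them at time $C_2\rho$, at $\partial D$, or at deviation $\rho$, whichever comes first. The last event is negligible by (11), and in the first case their value is at most $e^{-c\rho/\varepsilon}$. Hence

$$P(\mathcal T)=1-e^{-qd(y)/\varepsilon}+O(\rho).$$

By (17), the difference $z/\bar z-(1-e^{-qd/\varepsilon})$ is $O(\delta+\rho)$. It vanishes on $\partial D$. By (10) and (18), it solves an equation of the form in (P2) with $\varepsilon|g|\le C\rho$. We conclude that

$$\tfrac\varepsilon2(\hat n\cdot a\hat n)\,|\partial_{\hat n}z|=\mu\bar z\,(1+O(\delta+\rho))\qquad\text{on }\partial D\cap\{|y-y_*|\le\rho\}. \tag{19}$$

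On the rest of $\partial D\cap\{|y-y_*|\le r_1\}$, the left side is at most $C\bar z$, again by (P2).

### 5.6. Conclusion

It remains to evaluate the two integrals in (2) by Laplace's method. In each, the linear term of $\Psi$ changes the Gaussian integral by a factor $e^{O(\eta^2/\varepsilon)}$, and the remaining corrections are $O(\sqrt\varepsilon)$.

The mass outside $B$ is negligible by (7). So

$$S(t)=e^{R(t)}\bar z\,\frac{(2\pi\varepsilon)^{n/2}}{\sqrt{\det\nabla^2U(0)}}\,(1+O(\delta+\rho)).$$

On the part of $\partial D$ farther than $r_1$ from $y_*$, $U$ exceeds $U_*$ by a fixed amount. For $\gamma$ small, (7) and (P2) make its contribution to $h$ negligible. The part at distances between $\rho$ and $r_1$ is negligible because the minimum is nondegenerate. By (19),

$$-S'(t)=e^{R(t)}\bar z\,\mu\,e^{A(y_*)}\,e^{-[U_*-(k*u)(t)]/\varepsilon}\,\frac{(2\pi\varepsilon)^{(n-1)/2}}{\sqrt{\det\nabla_\partial^2U(y_*)}}\,(1+O(\delta+\rho)).$$

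Here $\nabla^2_\partial U$ is the Hessian along $\partial D$, whose determinant is read as $1$ when $n=1$. Dividing gives (5), with

$$\nu_0=\mu\,e^{A(y_*)}\left(\frac{\det\nabla^2U(0)}{2\pi\det\nabla^2_\partial U(y_*)}\right)^{1/2}.\qquad\square$$

For $u=0$ this is a prefactor of the type computed formally by Bouchet and Reygner (2016).

## 6. Networks; sampling properties of the MLE

Consider $N$ cells with independent noise, drawn from a finite list of types satisfying (A1) and (A2), all starting at reset. The input $u_i(t)$ may be any causal function of the stimulus and of all earlier spikes, subject to $|u_i|\le\eta\le c\sqrt\varepsilon$. This covers synaptic currents, adaptation currents and closed-loop stimulation.

Given the stimulus and the spike history, the past inputs are known. The probability of that history then factors over cells and inter-spike intervals, since these involve independent pieces of noise. So the conditional intensity of cell $i$ is (2), evaluated along its realized input. Theorem 1 is uniform over inputs, and therefore applies.

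**Corollary 1.** *Compare this network with the GLM network that has the same input rules and the intensities $\lambda_i=\nu_i\exp(k_i*u_i/\varepsilon)$. The laws of the times and labels of their first $J$ spikes differ in total variation by at most $C(J+N)(\eta^2/\varepsilon+\varepsilon^{1/3})$.*

**Proof.** Generate both processes by thinning the same Poisson process. The probability that they separate is at most $E\int\sum_i|h_i-\lambda_i|\,dt$, where the integral stops at separation or at the $J$th spike. Outside the recovery periods, (5) bounds the integrand by $C(\eta^2/\varepsilon+\varepsilon^{1/3})\sum_ih_i$, and $E\int\sum_ih_i\le J$. There are at most $J+N$ recovery periods. Over each, the integrals of $h_i$ and $\lambda_i$ are both at most $e^{-c/\varepsilon}$. □

When the inputs are linear in the stimulus and the spikes, this is the usual coupled GLM. Each coupling filter is the synaptic waveform convolved with the postsynaptic cell's $k/\varepsilon$.

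We turn to estimation. Suppose that one cell has $|u|\le A_0\varepsilon$. We fit the rate $\nu e^{w\cdot x(t)}$, using predictable regressors with $|x(t)|\le A_0$. (One regressor is constant, so $\nu$ need not be known.) Suppose that the regressors represent the filtered input to accuracy $\zeta$: for some $w_*$ and all $t$,

$$|(k*u)(t)/\varepsilon-w_*\cdot x(t)|\le\zeta.$$

**Corollary 2.** *Suppose also that, almost surely, the least eigenvalue of $T^{-1}\int_0^Txx^Tdt$ is eventually at least $\kappa>0$. If $\varepsilon$ and $\zeta$ are small enough, the MLE satisfies*

$$\limsup_{T\to\infty}|\hat w_T-w_*|\le C(\varepsilon^{1/3}+\zeta)\quad\text{almost surely},$$

*where $C$ depends only on the neuron, $A_0$ and $\kappa$.*

**Proof.** Let $\lambda=\nu e^{w_*\cdot x}$, which lies within constant factors of $\nu$, and let $N_T$ be the spike count. By theorem 1,

$$\int_0^T|h-\lambda|\,dt\le C(\varepsilon^{1/3}+\zeta)\nu T+(N_T+1)e^{-c/\varepsilon}.$$

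The martingale strong law gives $N_T=(1+o(1))\int_0^Th+O(1)$. Together these imply that $N_T\le C\nu T$ eventually, and that $\int_0^Tx\,(dN-h\,dt)=o(T)$.

The score at $w_*$ is $\int_0^Tx\,(dN-\lambda\,dt)$, so its norm is eventually at most $C(\varepsilon^{1/3}+\zeta)\nu T$. On the unit ball about $w_*$, the Hessian of the log-likelihood is at most $-c\kappa\nu T$ times the identity. The claim follows by concavity. □

Thus the exponential MLE recovers both the direction and the scale of the parameters. The elliptical symmetry used in proposition 1 of Paninski (2004) is not needed for these cells.

## 7. The likelihood condition at any noise level

When the noise is not weak, the nonlinearity is no longer exponential. For one-dimensional cells we can show that its two essential properties survive. Let

$$dV=[F(V)+u(t)]\,dt+\sigma\,dW,$$

with threshold $\theta$, reset $v_r<\theta$ and any constant $\sigma>0$. We allow a reflecting floor at $v_-<v_r$, and assume that $F$ is smooth with bounded derivative on the voltage range. The leaky, quadratic and exponential integrate-and-fire models all have convex $F$.

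With a floor, the generator is a regular Sturm–Liouville operator. If the input is held at a value $u$, then $h(t)$ converges to its principal eigenvalue $\Lambda(u)$, whatever the earlier input was. This steady escape rate is the nonlinearity that a cascade model needs in order to be correct for sustained inputs.

**Theorem 2.**

(a) *If $F$ is convex, then $\int_0^th(s)\,ds$ is a convex functional of the input, for every $t$.*

(b) *If $F$ is linear and there is no floor, then $h(t)$ is a log-concave functional of the input, for every $t>0$.*

(c) *With a floor, $\Lambda$ is log-concave for every $F$. If $F$ is convex, $\Lambda$ is also convex.*

We use the theorem of Prékopa (1973) in the following form. If $\xi$ is a Gaussian vector and $E$ is a convex set of pairs $(u,\xi)$, then $P((u,\xi)\in E)$ is log-concave in $u$. It is enough to let $u$ range over a line of inputs. Recall also that log-concavity passes to pointwise limits.

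**Proof of (a).** Extend $F$ linearly above $\theta$, and consider the Euler scheme

$$V_{j+1}=\max\Big\{v_-,\ V_j+\Delta F(V_j)+\int_{j\Delta}^{(j+1)\Delta}u\,ds+\sigma\sqrt\Delta\,\xi_j\Big\},$$

with $v_-=-\infty$ if there is no floor. For small $\Delta$, the map $v\mapsto v+\Delta F(v)$ is convex and nondecreasing. By induction, each $V_j$ is jointly convex in $(u,\xi)$. So $\{\max_jV_j<\theta\}$ is a convex set, and its probability is log-concave in $u$.

The maximum of the limiting diffusion has no atom at $\theta$, by Girsanov's theorem. Hence this probability tends to $S(t)$ as $\Delta\to0$. Finally, $\int_0^th=-\log S(t)$. □

**Proof of (b).** We show that, conditional on silence, the voltage is a limit in law of *concave* functions of the input and of Gaussian noise. The convexity used here resembles that behind the GHS inequality for ferromagnets (Ellis *et al* 1976).

Without the threshold, $V_s=\bar v_s+Y_s$, where $\bar v$ is affine in $u$ and $Y$ is a centered Ornstein–Uhlenbeck process. Take times

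$$0<s_1<\dots<s_{J-1}=t<s_J=t+\Delta,$$

and write $\bar v_i=\bar v_{s_i}$. The precision matrix $Q$ of $(Y_{s_i})$ is tridiagonal, with nonpositive off-diagonal entries. For $\kappa>0$, consider the density proportional to

$$\exp\Big(-\tfrac12y\cdot Qy-\tfrac\kappa2\sum_{i<J}(y_i+\bar v_i-\theta)_+^2\Big). \tag{20}$$

Starting from $y=0$, iterate the Langevin update

$$y_i\leftarrow y_i-\alpha(Qy)_i-\alpha\kappa\,1_{i<J}\,(y_i+\bar v_i-\theta)_++\sqrt{2\alpha}\,\xi_i$$

in all coordinates simultaneously, with fresh Gaussian variables at each step.

If $\alpha(Q_{ii}+\kappa)\le1$ for all $i$, the right side is nondecreasing in every coordinate of $y$, and jointly concave in $(y,u,\xi)$. By induction, every iterate is jointly concave in $u$ and the Gaussian variables. Hence the event $\{y_J+\bar v_J>\theta\}$ is a convex set, and its probability is log-concave in $u$.

The potential in (20) is strongly convex with Lipschitz gradient. So the law of the iterates tends to (20) as the number of steps grows and then $\alpha\to0$ (Dalalyan 2017). Next let $\kappa\to\infty$, and then refine the grid on $[0,t]$. We find that

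$$\pi_\Delta=P\big(V_{t+\Delta}>\theta\ \big|\ V_s<\theta\text{ for all }s\le t\big)$$

is log-concave in $u$.

The conditional density of $V_t$ is bounded, and by (2) its value at $\theta-y$ is $2h(t)y/\sigma^2+o(y)$. Therefore, with $\xi$ standard normal,

$$\lim_{\Delta\to0}\frac{\pi_\Delta}{\Delta}=2h(t)\int_0^\infty x\,P(\xi>x)\,dx=\frac{h(t)}2.$$

So $h(t)$ is log-concave. □

**Proof of (c).** Since $\Lambda=\lim t^{-1}\int_0^th$, convexity follows from (a).

For log-concavity, let $T$ be the time to the next spike. The Green operator of the diffusion is

$$(\mathcal G\psi)(v)=\frac2{\sigma^2}\int_v^\theta dy\int_{v_-}^y\exp\Big(-\frac2{\sigma^2}\int_x^y[F(v')+u]\,dv'\Big)\psi(x)\,dx,$$

and $E\,T^j/j!=(\mathcal G^j1)(v_r)$. This is an integral of exponentials of affine functions of $u$, so it is log-convex by Hölder's inequality. Since $S(t)$ lies within constant factors of $e^{-\Lambda t}$, we have $(E\,T^j/j!)^{1/j}\to1/\Lambda$. Thus $1/\Lambda$ is log-convex. □

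The last argument is that of Kingman (1961) for positive matrices. For the leaky cell, the convexity of $\Lambda$ is closely related to known properties of the zeros of Hermite functions (Elbert and Muldoon 1999).

Parts (a) and (b) say that, for the leaky cell, the two terms of (3) are *separately* concave under arbitrary time-varying input, just as they are in a cascade model. Paninski *et al* (2004) proved concavity of their sum.

## 8. White-noise stimulation: the best IF–GLM

Finally we consider the standard experiment, in which a white-noise current is injected into the cell. At time $\tau$ after a spike, let the true voltage $Z$ and its stimulus-driven part $V$ solve

$$dZ=[-gZ+I(\tau)]\,d\tau+\sigma_s\,dW_1+\sigma\,dW_2,\qquad dV=[-gV+I(\tau)]\,d\tau+\sigma_s\,dW_1,$$

with $Z_0=V_0=v_r$. Here $W_1$ is the observed stimulus, $W_2$ is independent hidden noise, and $I$ is a smooth post-spike current. The cell fires at the time $T$ when $Z$ reaches $\theta$.

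The IF–GLM uses a rate that is a function of $V$. We allow this function to depend on $\tau$ too, which does not affect the concavity of the likelihood. Let $P_\tau(v)$ be the density of $V_\tau$ on the event $T>\tau$. The true firing rate given $\tau$ and $V_\tau=v$ is

$$f_\tau(v)=\frac{\text{joint density of }(T,V_T)\text{ at }(\tau,v)}{P_\tau(v)}.$$

**Theorem 3.** *For all $\sigma_s,\sigma>0$ and all $\tau>0$, the function $f_\tau$ is increasing, convex and log-concave. It maximizes the expected log-likelihood among all rates that depend only on $(\tau,V_\tau)$. When run freely under the same stimulus ensemble, the cascade model with rate $f_\tau(V_\tau)$ has exactly the cell's joint law of $(T,V_T)$, and hence its inter-spike interval distribution.*

**Proof.** Let $\bar v(\tau)$ be the common mean of $V$ and $Z$ in the absence of a threshold, and let $\alpha=\sigma_s^2/(\sigma_s^2+\sigma^2)$. The process $V-\bar v-\alpha(Z-\bar v)$ is driven by $(1-\alpha)\sigma_sW_1-\alpha\sigma W_2$. This is uncorrelated with the noise driving $Z$, so the process is independent of the entire path of $Z$. Let $\phi_\tau$ be its Gaussian density at time $\tau$, with variance $s_\tau^2$.

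Write $p_\tau$ for the density of $Z_\tau$ on $T>\tau$, write $j(\tau)$ for the density of $T$, and put $w=v-\bar v-\alpha(\theta-\bar v)$. The joint density of $(T,V_T)$ is $j(\tau)\phi_\tau(w)$, while

$$P_\tau(v)=\int_0^\infty p_\tau(\theta-y)\,\phi_\tau(w+\alpha y)\,dy.$$

Therefore

$$\frac1{f_\tau(v)}=\frac1{j(\tau)}\int_0^\infty e^{-\alpha wy/s_\tau^2}\,e^{-\alpha^2y^2/2s_\tau^2}\,p_\tau(\theta-y)\,dy. \tag{21}$$

This is a Laplace transform in $w$, so $f_\tau$ is increasing and log-concave. Differentiating twice gives

$$f_\tau''/f_\tau=(\alpha/s_\tau^2)^2\,\big(2\langle y\rangle^2-\langle y^2\rangle\big),$$

where the averages use the normalized integrand of (21).

The function $p_\tau$ is log-concave. Indeed, it is a limit of marginals of Gaussian densities restricted to convex sets, and such marginals are log-concave (Prékopa 1973). So the normalized integrand is a log-concave density on $[0,\infty)$. Every such density satisfies $\langle y^2\rangle\le2\langle y\rangle^2$ (Karlin *et al* 1961). Thus $f_\tau$ is convex.

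The expected log-likelihood of one interval under a rate $\psi_\tau(V_\tau)$ is

$$\iint P_\tau(v)\,[f_\tau(v)\log\psi_\tau(v)-\psi_\tau(v)]\,dv\,d\tau.$$

The integrand is maximized pointwise by $\psi=f$.

The last assertion is a Markovian projection in the spirit of Gyöngy (1986). By Itô's formula, $P_\tau$ solves the forward equation of $V$ with killing rate $f_\tau(v)\ge0$. It is smooth and bounded on compact intervals of positive times. By the Feynman–Kac formula, $P_\tau$ is therefore obtained from $P_s$, for any $0<s<\tau$, by running $V$ with this killing.

Now $P_s$ differs in $L^1$ from the unkilled density of $V_s$ by $P(T\le s)$. Letting $s\to0$ shows that $P_\tau$ is also the density of $V_\tau$ on survival in the cascade model. Multiplying by $f_\tau$ gives the joint density of $(T,V_T)$ in both models. □

Equation (21) also accounts for the standard examples of admissible nonlinearities. The reciprocal of $u^\alpha$, for $u>0$, is the Laplace transform of a multiple of $y^{\alpha-1}$, which is log-concave exactly when $\alpha\ge1$. The reciprocal of $e^u$ is the transform of a point mass.

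## 9. Discussion

We have shown that the condition which makes cascade models easy to fit arises naturally from a threshold acting on a noisy voltage. Under weak noise, almost all spikes follow one path. The input matters only through the work it does along that path, and this yields one filter and an exponential. At finite noise, in the one-dimensional models, convexity comes from the convexity of the set of noise traces that keep the cell silent. For the leaky cell, log-concavity comes from the opposite curvature of the voltage conditioned on silence.

The results have limits. Theorem 1 describes rare, noise-driven firing, so feedback matters there only through slow currents or large populations. It requires noise in every state variable. Assumption (A2) excludes cells with two equally cheap routes to threshold, and cells whose most likely path crosses a saddle before the threshold is reached. In the latter case the formal theory predicts an additional random latency (Smelyanskiy *et al* 1999). Theorems 2 and 3 allow any firing rate but only one state variable. Theorem 3 identifies the best rate depending on $(\tau,V_\tau)$; it does not say that $V_\tau$ carries all the information in the stimulus, and its nonlinearity depends on the stimulus variance.

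The theory also makes a prediction that can be checked with intracellular data. In a cell well described by one voltage equation with a hard threshold, and firing sparsely because of noise, the fitted GLM filter should be proportional to the speed at which the voltage decays from threshold to rest.
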